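# Essential objectives in randomly perturbed smooth multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many of the $m$ objectives of a multiobjective problem in $n$ variables have to be kept in order to preserve its solutions exactly. In the worst case all of them are needed. This changes if the objectives have Lipschitz gradients and, after normalization, each receives an independent Gaussian linear term with standard deviation $\sigma\le 1/\sqrt{\ln m}$. For fixed $n\ge3$, a subset of expected size $O\big((\sqrt{\ln m}/\sigma)^{(3n-2)/2}\big)$ then preserves the weakly efficient, efficient, and properly efficient solutions of the perturbed problem on all feasible sets in a fixed cube at once. No convexity is required. For unconstrained problems with a fixed modulus of strong convexity the exponent drops to $(3n-4)/2$. In that case, almost surely all individually redundant objectives can be removed together, so that the smallest subset is unique. For small perturbations and sufficiently large $m$, the first bound is optimal up to a constant factor and the second up to a power of $\ln m$.

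**Keywords:** multiobjective optimization, objective redundancy, essential objectives, dimension reduction, smoothed analysis

**Mathematics subject classifications (MSC 2020):** 90C29, 90C31, 60D05

## 1 Introduction

Multiobjective problems with few variables can have very many objectives, for instance one for each customer of a facility or for each scenario of an uncertain model. Since every objective makes the problem harder to solve and to interpret, one would like to delete as many as possible without changing the solutions. Objectives that can be deleted are called redundant. In this paper we ask how many objectives remain.

The study of redundancy began with linear problems [12], where nonnegative combinations of other objectives can be deleted. Reductions based on the rank of the objective matrix or on new linear objectives are developed in [15, 16]. Nonlinear problems are treated in [17], and the selection of a smallest subset preserving dominance on a finite set in [3]. Our starting point is the work of Eichfelder, Gerlach, and Kugelmann [9]. They show that redundancy depends on the solution concept, that individually redundant objectives need not be jointly redundant, and that successive removal can miss a largest redundant set. Their sufficient conditions require the deleted objectives to be monotone functions of the retained ones, and thus preserve the entire dominance order. They ask for conditions that go beyond this order-redundancy. None of these results says whether redundancy is an exception or the rule.

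Without further assumptions, no objective needs to be redundant. We therefore follow the approach of smoothed analysis [19]. We take arbitrary normalized objectives with Lipschitz gradients and add independent Gaussian linear terms with standard deviation $\sigma\le1/\sqrt{\ln m}$, which may be read as noise in the data. With $\varepsilon:=\sigma/\sqrt{\ln m}$ and fixed $n\ge3$, we obtain the following results for the perturbed problem.

* An explicitly selected set of expected size $O(\varepsilon^{-(3n-2)/2})$ makes all other objectives redundant in each of the five senses studied in [9], simultaneously for all feasible sets in $[-1,1]^n$ (Theorem 4.2). For example, if $\sigma=1/\ln m$, the largest perturbation tends to zero in probability and only polylogarithmically many objectives remain on average.
* For unconstrained strongly convex problems there is almost surely a unique smallest set of objectives with the same solutions, and successive removal in any order finds it (Theorem 5.3). For a fixed modulus of convexity its expected size is $O(\varepsilon^{-(3n-4)/2})$ (Theorem 5.5).
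* If $\sigma\sqrt{\ln m}$ is small and $m\ge\varepsilon^{-(3n-2)}$, the first bound is optimal up to a constant and the second up to a power of $\ln m$ (Theorem 6.1). In particular, for strongly convex problems, preserving the order can require a factor of order $1/\varepsilon$ more objectives than preserving the solutions.

For $n=2$ the upper bounds hold with additional logarithmic factors. The constants depend on $n$, and the bounds are informative only if $m$ is large compared with $n$. Some restriction of this kind is necessary: for $m\le n+1$, an unconstrained strongly convex problem almost surely has no redundant objective.

For convex problems it is known that a single weakly efficient point is certified by at most $n+1$ objectives, and that the solution set is determined by the subproblems describing its boundary; see [18, 20] and, for critical points, [13]. These subproblems vary from point to point and may together involve all objectives. Smoothed analysis has been used to bound the number of efficient solutions for a fixed number of objectives [4], which is a different question. Closest to our bounds are those on the number of vertices of the convex hull of perturbed points [6, 7]. They correspond to the special case of squared Euclidean distances; see Example 2.6. We are not aware of an earlier bound for general nonlinear objectives.

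Section 2 fixes the notation and the model. Section 3 provides a counting argument for upper envelopes of convex functions. We apply it to smooth objectives in Section 4 and to strongly convex objectives in Section 5. Lower bounds follow in Section 6, and open questions in Section 7.

## 2 Notation and basic concepts

Throughout, $n\ge2$, $m\ge3$, $[m]:=\{1,\dots,m\}$, and $Q:=[-1,1]^n$. The Euclidean norm is $\|\cdot\|$, and $\le$ and $<$ between vectors are meant componentwise. For $F\colon\mathbb R^n\to\mathbb R^m$ and $I\subseteq[m]$, the function $F_I$ collects the components with index in $I$, and $F_{-K}:=F_{[m]\setminus K}$. The letter $C$ denotes positive constants that depend only on $n$, unless stated otherwise, and may change from line to line.

**Definition 2.1.** *Let $X\subseteq\mathbb R^n$ be nonempty, and let $\mathrm{MOP}(F,X)$ denote the problem $\min_{x\in X}F(x)$. A point $\bar x\in X$ is*

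*(i) weakly efficient if no $x\in X$ satisfies $F(x)<F(\bar x)$;*

*(ii) efficient if no $x\in X$ satisfies $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$;*

*(iii) properly efficient [14] if there is $M>0$ such that, whenever $x\in X$ and $F_i(x)<F_i(\bar x)$, some $j$ satisfies $F_i(\bar x)-F_i(x)\le M(F_j(x)-F_j(\bar x))$.*

*The corresponding sets are $\mathcal E_{\rm w}(F,X)$, $\mathcal E(F,X)$, and $\mathcal E_{\rm p}(F,X)$.*

For differentiable $F$, the set of descent directions at $x$ is $\mathcal D_<(F,x):=\{d\mid\nabla F_i(x)^\top d<0\text{ for all }i\}$. We use the redundancy concepts of [9], where we also admit $K=\emptyset$.

**Definition 2.2.** *Let $K\subsetneq[m]$. Then $F_K$ is weakly redundant, redundant, or properly redundant for $\mathrm{MOP}(F,X)$ if replacing $F$ by $F_{-K}$ leaves $\mathcal E_{\rm w}$, $\mathcal E$, or $\mathcal E_{\rm p}$ unchanged, respectively. It is $\le$-order-redundant on $X$ if $F_{-K}(y)\le F_{-K}(x)$ implies $F(y)\le F(x)$ for all $x,y\in X$, and $<$-order-redundant if the same holds with $<$. A single objective that is not redundant is called essential.*

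All five properties follow from one condition.

**Definition 2.3.** *A set $I\subseteq[m]$ controls $F$ on $Q$ if for all $x,y\in Q$ and $k\in[m]$ there are $i\in I$ and $\theta\in(0,2]$ with*
$$F_k(y)-F_k(x)\le\theta\,(F_i(y)-F_i(x)).$$

**Lemma 2.4.** *Let $I$ control $F$ on $Q$, let $K:=[m]\setminus I$, and let $X\subseteq Q$ be nonempty. Then $F_K$ is $\le$- and $<$-order-redundant on $X$, and it is weakly redundant, redundant, and properly redundant for $\mathrm{MOP}(F,X)$.*

*Proof.* Both kinds of order-redundancy are immediate. They imply redundancy and weak redundancy, because $\mathcal E$ and $\mathcal E_{\rm w}$ are determined by the two order relations; see also [9, Lemma 6.2]. Put
$$\Delta_I(x,y):=\max\Big\{0,\ \max_{i\in I}\,(F_i(y)-F_i(x))\Big\}.$$
Then $\bar x\in\mathcal E_{\rm p}(F_I,X)$ if and only if there is $M>0$ with $\Delta_I(x,\bar x)\le M\Delta_I(\bar x,x)$ for all $x\in X$. Since $\Delta_I\le\Delta_{[m]}\le2\Delta_I$, this condition is the same for $I$ and for $[m]$. □

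We work in the following model.

**Assumption 2.5.** *The function $f\colon\mathbb R^n\to\mathbb R^m$ is normalized, that is, each $f_i$ is differentiable, $\nabla f_i$ is $1$-Lipschitz, and $\|\nabla f_i(0)\|\le1$. The perturbed objectives are*
$$F_i(x):=f_i(x)+\xi_i^\top x,\qquad i\in[m],$$
*where the $mn$ entries of $\xi=(\xi_1,\dots,\xi_m)$ are independent $N(0,\sigma^2)$ variables and $0<\sigma\le1/\sqrt{\ln m}$.*

Any objective with Lipschitz gradient can be normalized by a positive factor, which changes no solution set. Thus $\sigma$ is a relative noise level. We set
$$\varepsilon:=\frac{\sigma}{\sqrt{\ln m}}<1,\qquad \Lambda:=\begin{cases}1,&n\ge3,\\ \ln(2/\varepsilon),&n=2.\end{cases}$$
Let $\mathcal G$ be the event that all entries of $\xi$ have absolute value at most $2\sigma\sqrt{\ln m}$, and hence at most $2$. An $N(0,\sigma^2)$ variable exceeds $2\sigma\sqrt{\ln m}$ with probability at most $m^{-2}$. Therefore
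$$\mathbb P(\mathcal G^c)\le 2n/m.\tag{1}$$

The perturbation cannot be dispensed with.

**Example 2.6.** *Let $f_i(x):=\frac12\|x-a^i\|^2$ with distinct unit vectors $a^i$. Then $\mathcal E(f_I,\mathbb R^n)=\operatorname{conv}\{a^i\mid i\in I\}$, so all $m$ objectives are essential. After the perturbation, the essential objectives correspond almost surely to the vertices of $\operatorname{conv}\{a^i-\xi_i\mid i\in[m]\}$.*

## 3 Upper envelopes of convex functions

In this section we count the members of a family of convex functions that come close to their pointwise maximum somewhere. We first detect all of them at finitely many test points, and then bound the expected number detected at one test point.

Let $Z\subseteq\mathbb R^p$ be a compact box with side lengths at most $2$, and let $\emptyset\ne J\subseteq[m]$. Let $h_i\colon Z\to\mathbb R$, $i\in J$, be convex and continuously differentiable with $|\partial_jh_i|\le L_j$, where $L_1,\dots,L_p\ge1$. Put $H:=\max_{i\in J}h_i$ and $\langle z,z'\rangle_L:=\sum_jL_jz_jz_j'$, with associated norm $\|\cdot\|_L$.

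A grid with mesh $1/\sqrt{pL_j}$ in coordinate $j$ gives a set $T$, depending only on $Z$ and $L$, such that every point of $Z+[-1,1]^p$ has $\|\cdot\|_L$-distance at most $1$ from $T$ and
$$|T|\le(5\sqrt p)^p\sqrt{L_1\cdots L_p}.\tag{2}$$
For $q\in T$, let $z^q$ be the unique solution of
$$\min_{z\in Z}\ H(z)+\tfrac12\|z-q\|_L^2,\tag{3}$$
and let $J_q:=\{i\in J\mid h_i(z^q)\ge H(z^q)-2\}$.

The first lemma is an anisotropic form of Dudley's method for approximating convex sets [8].

**Lemma 3.1.** *If $i\in J$ and $h_i(z)\ge H(z)-1$ for some $z\in Z$, then $i\in J_q$ for some $q\in T$.*

*Proof.* Define $q^*\in Z+[-1,1]^p$ by $q_j^*:=z_j+\partial_jh_i(z)/L_j$, and choose $q\in T$ with $\|q-q^*\|_L\le1$. Convexity of $h_i$ and optimality of $z^q$ give
$$h_i(z^q)\ge h_i(z)+\langle q^*-z,z^q-z\rangle_L,\qquad H(z)\ge H(z^q)+\langle q-z^q,z-z^q\rangle_L.$$
Together with $h_i(z)\ge H(z)-1$, this yields
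$$h_i(z^q)\ge H(z^q)-1+\langle q-q^*,z-z^q\rangle_L+\|z-z^q\|_L^2\ge H(z^q)-\tfrac54.\qquad\square$$

If the $h_i$ are random, then so is $z^q$. To handle this dependence, we combine the bound on the number of support constraints of a convex program [5] with a shift of one random coefficient. Gap estimates of a similar kind are used in [1, 2].

**Lemma 3.2.** *Let $\zeta\in\mathbb R^m$ have independent $N(0,\sigma^2)$ entries, let $b>0$, and let $h_i=h_i^0+\alpha_i\zeta_i$ with deterministic functions $h_i^0$ and numbers $\alpha_i>2/(b\varepsilon)$. Let $\mathcal A,\mathcal B$ be events such that increasing any one entry of $\zeta$ by $b\varepsilon$ maps $\mathcal A$ into $\mathcal B$. Then, for each $q\in T$,*
$$\mathbb E\big[|J_q|\,\mathbf 1_{\mathcal A}\big]\le(p+1)\,e^{2b+b^2}\,\mathbb P(\mathcal B)+1/m.$$

*Proof.* Let $V$ be the optimal value of (3). Call $i$ decisive if deleting $h_i$ lowers this value, where the maximum over the empty set is $-\infty$. The convex sets
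$$\{z\in Z\mid h_i(z)+\tfrac12\|z-q\|_L^2<V\},\qquad i\in J,$$
have empty intersection. By Helly's theorem, at most $p+1$ of them already have empty intersection, and no index outside this subfamily is decisive. Hence at most $p+1$ indices are decisive.

Let $i\in J_q$ and increase $\zeta_i$ by $b\varepsilon$. This raises $h_i$ by a constant larger than $2$, so the new objective function of (3) exceeds $V$ at $z^q$. At all other points the old one already exceeds $V$. The new optimal value is therefore larger than $V$, while without $h_i$ it is at most $V$. Thus $i$ has become decisive.

For $t\le2\sigma\sqrt{\ln m}$, the density $\varphi$ of $\zeta_i$ satisfies
$$\frac{\varphi(t)}{\varphi(t+b\varepsilon)}=\exp\Big(\frac{tb\varepsilon}{\sigma^2}+\frac{b^2\varepsilon^2}{2\sigma^2}\Big)\le e^{2b+b^2}.$$
The substitution $\zeta_i\mapsto\zeta_i+b\varepsilon$ now gives
$$\mathbb P(\mathcal A,\ i\in J_q)\le e^{2b+b^2}\,\mathbb P(\mathcal B,\ i\text{ is decisive})+m^{-2}.$$
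Summation over $i\in J$ completes the proof. □

## 4 Redundancy for smooth objectives

Let Assumption 2.5 hold. We apply the previous section to the difference quotients of the objectives. The pairs of points are first divided according to position, distance, and direction.

A *chart* consists of a scale $r=2^l\varepsilon\le2$ with an integer $l\ge0$, a centre $c\in r\mathbb Z^n$, a facet of $Q$, and an interval. The interval is $[1,2]$ for a *far chart* and $[0,1]$ for a *near chart*. Near charts are used only for $r=\varepsilon$. The model is invariant under permutations and sign changes of the coordinates. We therefore describe the construction for the facet consisting of the vectors $\bar v:=(v,1)$ with $v\in[-1,1]^{n-1}$.

Let $Z\subseteq\mathbb R^{2n}$ be the box of all $z=(w,\rho,v)$ with $w\in[-1,1]^n$, $\rho$ in the interval of the chart, and $v\in[-1,1]^{n-1}$. With $x:=c+rw$, put
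$$s_i(z):=\frac{F_i(x+r\rho\bar v)-F_i(x)}{r\rho}\quad(\rho>0),\qquad s_i(z):=\nabla F_i(x)^\top\bar v\quad(\rho=0).$$
Let $g_i:=\nabla F_i(c)$ and $\phi_i(u):=r^{-2}\big(F_i(c+ru)-F_i(c)-rg_i^\top u\big)$. The function $\phi_i$ does not depend on $\xi$, vanishes at $0$ together with its gradient, and has a $1$-Lipschitz gradient. We have
$$s_i(z)=g_i^\top\bar v+\eta_i(z),\qquad\eta_i(z):=r\,\frac{\phi_i(w+\rho\bar v)-\phi_i(w)}{\rho},$$
with the continuous extension at $\rho=0$.

In a far chart, $\rho\ge1$. Hence there is $C_0\ge1$, depending only on $n$, such that $\|\nabla\eta_i\|\le C_0r$ and $\nabla\eta_i$ is $C_0r$-Lipschitz on $Z$. Here we put $\hat s_i:=s_i$. In a near chart, the mean value theorem gives $|\eta_i|\le2n\varepsilon$, and we put $\hat s_i(z):=g_i^\top\bar v$. In both cases
$$|s_i-\hat s_i|\le2n\varepsilon\quad\text{on }Z.\tag{4}$$

Dominance depends only on the signs of the $s_i$, so we may rescale them. We use this freedom to remove one large partial derivative. Let
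$$a_i:=\max\{r,|g_{i1}|,\dots,|g_{i,n-1}|\}.$$
Assign to $i$ the label $(A,j,\nu)$ defined as follows. The *level* $A\in\{r,2r,4r,\dots\}$ satisfies $A\le a_i<2A$. The pair $j\in[n-1]$, $\nu\in\{-1,1\}$ maximizes $\nu g_{ij}$, with ties broken by a fixed rule. The indices with a common label form a *class*. For $i$ in the class with label $(A,j,\nu)$, define
$$h_i(z):=\frac1{4n\varepsilon}\Big(\frac A{a_i}\,\hat s_i(z)-\nu Av_j+C_0r\|z\|^2\Big).\tag{5}$$

Since $A/a_i\le1$, these functions are convex. Moreover, $|Ag_{ij}/a_i-\nu A|\le r$. Indeed, the left-hand side vanishes if $\nu g_{ij}\ge r$, and otherwise $a_i=A=r$ and $0\le\nu g_{ij}<r$. The setting of Section 3 thus applies to each nonempty class with $p=2n$ and the derivative bounds
$$6C_0\,r/\varepsilon\ \text{ for the $n+2$ variables }w,\rho,v_j,\qquad 6C_0\,A/\varepsilon\ \text{ for the other $n-2$ variables}.\tag{6}$$

A *test* of the chart consists of a label and a point $q$ of the corresponding grid $T$. The collection of tests does not depend on $\xi$. A test *selects* the indices in $J_q$, where $J_q:=\emptyset$ if the class is empty.

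**Lemma 4.1.** *For every chart it holds:*

*(i) For all $\xi$, $z\in Z$, and $k\in[m]$, there are a selected index $i$ and $\theta\in(0,2]$ with $s_k(z)\le\theta s_i(z)$.*

*(ii) There are at most $C(r/\varepsilon)^{(n+2)/2}(A/\varepsilon)^{(n-2)/2}$ tests of level $A$. On $\mathcal G$, all classes of level $A>3+\|c\|$ are empty.*

*(iii) Let $\mathcal A,\mathcal B$ be events such that changing any one entry of $\xi$ by $\pm16n\varepsilon$ maps $\mathcal A$ into $\mathcal B$. Then each test satisfies $\mathbb E[|J_q|\mathbf 1_{\mathcal A}]\le C\,\mathbb P(\mathcal B)+1/m$.*

*Proof.* (i) Let $i$ maximize $s_i(z)/a_i$ in the class of $k$. By (4) and (5), $h_i(z)\ge H(z)-1$, so $i$ is selected by Lemma 3.1. Take $\theta:=a_k/a_i$.

(ii) The first statement follows from (2) and (6). On $\mathcal G$ we have $\|g_i\|_\infty\le1+\|c\|+2$, which gives the second.

(iii) Condition on the first $n-1$ entries of all $\xi_i$. This fixes the numbers $a_i$ and the classes. The remaining entry $\xi_{in}$ enters (5) only through the additive term $\alpha_i\xi_{in}$, where $\alpha_i=A/(4n\varepsilon a_i)>1/(8n\varepsilon)$. Apply Lemma 3.2 with $b=16n$ and take expectations. □

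We can now prove the first main result.

**Theorem 4.2.** *Let Assumption 2.5 hold. Let $I$ be the set of indices selected by the charts with centre in $Q$, and let $K:=[m]\setminus I$. Then it holds:*

*(i) For every $\xi$ and every nonempty $X\subseteq Q$, the function $F_K$ is weakly redundant, redundant, and properly redundant for $\mathrm{MOP}(F,X)$, and $\le$- and $<$-order-redundant on $X$. Moreover, $\mathcal D_<(F_I,x)=\mathcal D_<(F,x)$ for all $x\in Q$.*

*(ii) With a constant $C$ depending only on $n$,*
$$\mathbb E|I|\le C\Lambda^2\Big(\frac{\sqrt{\ln m}}{\sigma}\Big)^{(3n-2)/2}.$$

*Proof.* (i) Let $x,y\in Q$ be distinct and $\ell:=\|y-x\|_\infty\le2$. If $\ell\le\varepsilon$, we use a near chart. Otherwise we use a far chart whose scale satisfies $r\le\ell\le2r$. Choose a facet containing $(y-x)/\ell$, and obtain $c\in Q$ by rounding the coordinates of $x$ towards zero to multiples of $r$. For a suitable $z\in Z$ we then have $s_k(z)=(F_k(y)-F_k(x))/\ell$ for all $k$. By Lemma 4.1 (i), $I$ controls $F$ on $Q$, and Lemma 2.4 applies. The statement on descent directions follows in the same way from the near charts with $\rho=0$.

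(ii) At scale $r$ there are at most $Cr^{-n}$ charts with centre in $Q$. On $\mathcal G$, only levels $A\le3+\sqrt n$ contribute. By Lemma 4.1 (ii), the number of tests of these levels is at most
$$C\sum_r\sum_Ar^{-n}\Big(\frac r\varepsilon\Big)^{\frac{n+2}2}\Big(\frac A\varepsilon\Big)^{\frac{n-2}2}=C\varepsilon^{-n}\sum_r\sum_A\Big(\frac Ar\Big)^{\frac{n-2}2}\le C\Lambda^2\varepsilon^{-\frac{3n-2}2}.\tag{7}$$
Here $r$ and $A$ run through numbers $2^l\varepsilon$ in $[\varepsilon,3+\sqrt n]$. For $n\ge3$ both sums are geometric, and for $n=2$ each has at most $C\Lambda$ terms.

By Lemma 4.1 (iii), with $\mathcal A$ and $\mathcal B$ the whole space, each test selects at most $C$ indices in expectation. By (1), the event $\mathcal G^c$ contributes at most $2n$ to $\mathbb E|I|$. □

**Remark 4.3.** *(i) The selection uses only $F$ and $\varepsilon$, and its correctness does not depend on chance. On $\mathcal G$ it requires at most as many strongly convex problems (3) in $2n$ variables as are counted in (7).*

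*(ii) Since $X$ is arbitrary, it may be the image of a decision space of any dimension. Thus $n$ can be the number of features through which the objectives and the noise depend on the decision.*

*(iii) One can also omit the classes and use $h_i:=(\hat s_i+C_0r\|z\|^2)/(4n\varepsilon)$ for all $i\in[m]$, keeping all objectives on $\mathcal G^c$. The bounds (6) become $Cr/\varepsilon$ for $n+1$ variables and $C/\varepsilon$ for the other $n-1$. The same proof gives a set of expected size at most $C\varepsilon^{-(3n-1)/2}$ that preserves the value of $\max_i\nabla F_i(x)^\top d$ for all $x\in Q$ and all $d$. The steepest descent direction of [11] is then unchanged at every point of $Q$.*

## 5 Redundancy for strongly convex objectives

In this section Assumption 2.5 holds, $X=\mathbb R^n$, and all $f_i$ are $\mu$-strongly convex for some $\mu\in(0,1]$. Constants $C$ may also depend on $\mu$. We show that the set of objectives to be kept is almost surely unique, and we improve the bound on its size.

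For $\lambda$ in the unit simplex of $\mathbb R^m$, let $x(\lambda)$ be the minimizer of $\sum_i\lambda_iF_i$. It depends continuously on $\lambda$. For nonempty $I\subseteq[m]$, weighted sum scalarization, Gordan's alternative, and Geoffrion's theorem [14] give
$$E_I:=\mathcal E(F_I,\mathbb R^n)=\mathcal E_{\rm w}(F_I,\mathbb R^n)=\{x(\lambda)\mid\operatorname{supp}\lambda\subseteq I\}=\{x\mid\mathcal D_<(F_I,x)=\emptyset\},$$
$$P_I:=\mathcal E_{\rm p}(F_I,\mathbb R^n)=\{x(\lambda)\mid\operatorname{supp}\lambda=I\}=\big\{x\mid0\in\operatorname{ri}\operatorname{conv}\{\nabla F_i(x)\mid i\in I\}\big\}.$$
Hence $E_I$ is compact, grows with $I$, and is the closure of $P_I$. We write $E:=E_{[m]}$ and $P:=P_{[m]}$. The function
$$\vartheta(x):=\max_{\|d\|=1}\ \min_{i\in[m]}\nabla F_i(x)^\top d$$
is $1$-Lipschitz, and $E=\{\vartheta\le0\}$. In particular, $\vartheta=0$ on the boundary $\operatorname{bd}E$.

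### 5.1 Joint removal of redundant objectives

The idea that the boundary determines the efficient set goes back to [20]; see also [18]. We need it in the following form.

**Lemma 5.1.** *Let $\emptyset\ne I\subseteq[m]$.*

*(i) If $d\ne0$ and $\nabla F_i(x)^\top d\ge0$ for all $i\in I$, then $x+td\notin E_I$ for all $t>0$.*

*(ii) If $\operatorname{bd}E\subseteq E_I$, then $E_I=E$.*

*Proof.* By strong convexity, $-d$ is a descent direction of $F_I$ at $x+td$. This proves (i). If $x\in E\setminus E_I$, choose $-d\in\mathcal D_<(F_I,x)$. The ray $\{x+td\mid t\ge0\}$ misses $E_I$ by (i), and it meets $\operatorname{bd}E$ because $E$ is compact. This proves (ii). □

In the present setting the three solution concepts lead to the same notion of redundancy. One of the implications is the counterpart of [9, Lemma 3.3].

**Lemma 5.2.** *For nonempty $I\subseteq[m]$, we have $E_I=E$ if and only if $P_I=P$.*

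*Proof.* If $P_I=P$, take closures. For the converse we first prove an auxiliary statement.

Let $x\in P_J$, $V:=\operatorname{span}\{\nabla F_i(x)\mid i\in J\}$, and $k\in[m]$. We claim that for all sufficiently small $v\in V$ and $s\ge0$ there are $u\in V^\perp$ and weights $\lambda_i\ge0$ with sum $1$ such that
$$\sum_{i\in J}\lambda_i\nabla F_i(y)+s\nabla F_k(y)=0\qquad\text{at }y=x+v+u.\tag{8}$$

Let $\Pi$ be the orthogonal projection onto $V$. For $y=x$, the linear map $\lambda\mapsto\big(\sum_i\lambda_i,\sum_i\lambda_i\Pi\nabla F_i(y)\big)$ from $\mathbb R^J$ to $\mathbb R\times V$ sends a positive vector to $(1,0)$ and is surjective. For $(y,s)$ near $(x,0)$ we can therefore choose positive weights with sum $1$, continuously in $(y,s)$, such that the left-hand side $G(y,s)$ of (8) lies in $V^\perp$. Strong convexity gives $G(x+u,0)^\top u\ge\mu\|u\|^2$ for small $u\in V^\perp$. On a fixed small sphere in $V^\perp$ we thus have $G(x+v+u,s)^\top u>0$ whenever $v$ and $s$ are small. Brouwer's theorem yields a zero inside this sphere. If $V^\perp=\{0\}$, take $u=0$. The claim is proved.

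Now assume $E_I=E$. Let $x\in P_I$, and apply the claim with $J=I$, $v=0$, and $s>0$. Then $x+u\in E=E_I$, so $u=0$ by Lemma 5.1 (i). By (8), $\nabla F_k(x)\in V$. As $k$ was arbitrary and $0$ is interior to $\operatorname{conv}\{\nabla F_i(x)\mid i\in I\}$ relative to $V$, we obtain $x\in P$.

Finally, suppose $x\in P\setminus P_I$, and let $V$ be the span of all $m$ gradients at $x$. By separation there is $d\in V\setminus\{0\}$ with $\nabla F_i(x)^\top d\ge0$ for all $i\in I$. The claim with $J=[m]$, $v=td$ for small $t>0$, and $s=0$ gives $x+td+u\in E$. By Lemma 5.1 (i), this point is not in $E_I$, a contradiction. □

The next theorem shows that the combinatorial difficulties exhibited in [9, Section 4] have probability zero here. Let $I^*$ be the set of indices of the essential objectives of $\mathrm{MOP}(F,\mathbb R^n)$.

**Theorem 5.3.** *Let Assumption 2.5 hold with strongly convex $f_i$. Then almost surely the following statements are equivalent for every $K\subsetneq[m]$:*

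*(i) $F_K$ is weakly redundant for $\mathrm{MOP}(F,\mathbb R^n)$.*

*(ii) $F_K$ is redundant for $\mathrm{MOP}(F,\mathbb R^n)$.*

*(iii) $F_K$ is properly redundant for $\mathrm{MOP}(F,\mathbb R^n)$.*

*(iv) $K\cap I^*=\emptyset$.*

*In particular, removing redundant objectives one at a time, in any order, almost surely ends with $F_{I^*}$. If $m\le n+1$, then almost surely $I^*=[m]$.*

*Proof.* Statements (i)–(iii) are equivalent by the description of $E_I$ and Lemma 5.2. They imply (iv) because $E_I$ grows with $I$. For the same reason it remains to show that almost surely $E_{I^*}=E$, where $E_\emptyset:=\emptyset$.

Fix a rational $\lambda>0$ in the simplex. The point $x(\lambda)$ depends on $\xi$ only through $\bar\xi:=\sum_i\lambda_i\xi_i$. For $J\subsetneq[m]$, the vector $(\bar\xi,(\xi_i)_{i\in J})$ has a density. Hence, almost surely and for all such $\lambda$, any $\min\{n,m-1\}$ of the gradients $\nabla F_i(x(\lambda))$ are linearly independent.

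If $m\le n+1$, it follows that $x(\lambda)\notin E_J$ for every $J\subsetneq[m]$, so $I^*=[m]$. Let now $m>n+1$. Then the gradients at $x(\lambda)$ span $\mathbb R^n$ and have a vanishing positive combination. Thus $\vartheta(x(\lambda))<0$. Since these points are dense in $E$,
$$E=\operatorname{cl}\operatorname{int}E.\tag{9}$$

Let $N$ be the set of points at which some $n+1$ of the gradients do not span $\mathbb R^n$. We show that almost surely $\mathcal H^{n-1}(N)=0$, where $\mathcal H^t$ denotes the Hausdorff measure. Fix $J$ with $|J|=n+1$, and let $\nabla f_J(x)$ be the matrix with columns $\nabla f_i(x)$, $i\in J$. The set $\Sigma$ of $n\times(n+1)$ matrices of rank less than $n$ is a finite union of manifolds of dimension at most $n(n+1)-2$. The set of exceptional pairs $(x,\xi_J)$ is the image of $\mathbb R^n\times\Sigma$ under the Lipschitz map $(x,M)\mapsto(x,M-\nabla f_J(x))$. It is therefore $\mathcal H^{n(n+1)+n-1}$-null. By Eilenberg's inequality [10, 2.10.25], an $\mathcal H^{a+t}$-null subset of $\mathbb R^n\times\mathbb R^a$ has $\mathcal H^t$-null slices over almost all points of $\mathbb R^a$. This proves the statement on $N$.

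Let $x\in\operatorname{bd}E\setminus N$. Since $\vartheta(x)=0$, there is a unit vector $d$ with $\nabla F_i(x)^\top d\ge0$ for all $i$. Equality holds for at most $n$ indices, and every $\lambda$ with $x=x(\lambda)$ is supported on them. Extend them to $n+1$ indices. The corresponding gradients span $\mathbb R^n$, so their linear dependence is unique up to a factor. Hence $\lambda$ is unique. Deleting any index in its support makes $x$ inefficient, so $\operatorname{supp}\lambda\subseteq I^*$. We have shown
$$\operatorname{bd}E\setminus N\subseteq E_{I^*}.\tag{10}$$

Suppose that $x\in\operatorname{int}E\setminus E_{I^*}$. Then there are a unit vector $d$ and an open ball $U\subseteq E$ around $x$ with $\nabla F_i(y)^\top d>0$ for all $y\in U$ and $i\in I^*$. Every ray from $U$ in direction $d$ meets $\operatorname{bd}E$ and, by Lemma 5.1 (i), misses $E_{I^*}$. By (10) it meets $N$. The orthogonal projection of $N$ onto $d^\perp$ thus contains an $(n-1)$-dimensional ball, contradicting $\mathcal H^{n-1}(N)=0$. Hence $\operatorname{int}E\subseteq E_{I^*}$, and (9) gives $E_{I^*}=E$. □

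### 5.2 The number of essential objectives

By Lemma 5.1 (ii), descent directions need to be preserved only where $\vartheta$ vanishes. The following lemma shows that this involves few charts.

**Lemma 5.4.** *For all $\xi$ and all $R,\delta>0$, the set $\{x\mid\|x\|\le R,\ |\vartheta(x)|\le\delta\}$ has volume at most $CR^{n-1}\delta$.*

*Proof.* Choose a $\mu/2$-net of the unit sphere with at most $C$ elements. For $d'$ in the net, let $S_{d'}$ be the compact set of those points $x$ of the given set for which the maximum defining $\vartheta(x)$ is attained at some $d$ with $\|d-d'\|\le\mu/2$. For such $x$ and $d$, all $i$, and $t>0$,
$$\big(\nabla F_i(x+td')-\nabla F_i(x)\big)^\top d\ge\mu t-t\|d-d'\|\ge\mu t/2.$$
Thus $\vartheta(x+td')\ge\vartheta(x)+\mu t/2$. Each line with direction $d'$ therefore meets $S_{d'}$ in a set of diameter at most $4\delta/\mu$. Apply Fubini's theorem and sum over the net. □

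**Theorem 5.5.** *Let Assumption 2.5 hold with $\mu$-strongly convex $f_i$. Then the number of essential objectives of $\mathrm{MOP}(F,\mathbb R^n)$ satisfies*
$$\mathbb E|I^*|\le C\Lambda\Big(\frac{\sqrt{\ln m}}\sigma\Big)^{(3n-4)/2},$$
*where $C$ depends only on $n$ and $\mu$.*

*Proof.* We may assume $m\ge1/\varepsilon$, since otherwise $|I^*|\le m$ suffices. On $\mathcal G$, the set $E$ lies in the ball of radius $R:=(1+2\sqrt n)/\mu$ around $0$. For $c\in\varepsilon\mathbb Z^n$ with $\|c\|\le R$, consider the events
$$\mathcal A_c:=\{|\vartheta(c)|\le n\varepsilon\},\qquad\mathcal B_c:=\{|\vartheta(c)|\le17n\varepsilon\}.$$
Let $I$ consist of the indices selected by the near charts with those centres $c$ for which $\mathcal A_c$ occurs.

Assume that $\mathcal G$ occurs, and let $x\in\operatorname{bd}E$. Rounding $x$ towards zero gives a centre $c$ with $\|c\|\le R$ and $\|x-c\|_\infty\le\varepsilon$. As $\vartheta(x)=0$, the event $\mathcal A_c$ occurs. Lemma 4.1 (i) with $\rho=0$ yields $\mathcal D_<(F_I,x)=\mathcal D_<(F,x)=\emptyset$. By Lemma 5.1 (ii) we obtain $E_I=E$, and hence $I^*\subseteq I$.

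By Lemma 4.1 (ii), only levels $A\le3+R$ contribute on $\mathcal G$, and each centre has at most $C\Lambda\varepsilon^{-(n-2)/2}$ tests of these levels. Changing one entry of $\xi$ by $\pm16n\varepsilon$ changes $\vartheta(c)$ by at most $16n\varepsilon$. Lemma 4.1 (iii) and (1) thus give
$$\mathbb E|I^*|\le2n+C\Lambda\varepsilon^{-(n-2)/2}\sum_c\big(\mathbb P(\mathcal B_c)+1/m\big).$$

If $\mathcal B_c$ occurs, then $|\vartheta|\le18n\varepsilon$ on the cube $c+[0,\varepsilon)^n$. These cubes are disjoint. By Lemma 5.4, at most $C\varepsilon^{1-n}$ of the events $\mathcal B_c$ occur for any $\xi$. Moreover, $\sum_c1/m\le C\varepsilon^{-n}/m\le C\varepsilon^{1-n}$. The sum is therefore at most $C\varepsilon^{1-n}$, and the assertion follows. □

## 6 Lower bounds

We now show that neither exponent can be improved. Part (i) of the following theorem matches Theorem 4.2 up to a constant factor for $n\ge3$. Part (ii) shows that the exponent stays the same if only the solutions on one fixed feasible set have to be preserved. Part (iii) matches the exponent in Theorem 5.5.

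**Theorem 6.1.** *For each $n\ge2$ there are $\gamma,C>0$ such that the following holds whenever $\sigma\sqrt{\ln m}\le\gamma$ and $m\ge\varepsilon^{-(3n-2)}$. Here $I$ denotes any nonempty index set depending measurably on $\xi$, and $K:=[m]\setminus I$.*

*(i) There is a normalized $f$ with $\frac14$-strongly convex components such that $\mathbb E|I|\ge\varepsilon^{-(3n-2)/2}/C$ whenever $F_K$ is almost surely $\le$- or $<$-order-redundant on $Q$.*

*(ii) There are a normalized $f$ and a finite set $X\subseteq Q$ such that $\mathbb E|I|\ge\sigma^{-(3n-2)/2}/C$ whenever $F_K$ is almost surely weakly redundant, redundant, or properly redundant for $\mathrm{MOP}(F,X)$.*

*(iii) There is a normalized $f$ with $\frac14$-strongly convex components such that $\mathbb E|I^*|\ge\sigma^{-(3n-4)/2}/C$.*

*Proof.* The three constructions share their ingredients. We first choose a large constant $B$ and then a small $\gamma$, both depending only on $n$. Since $m\ge1/\varepsilon\ge1/\gamma$, we may assume that $m$ is large. Put $\delta:=B\varepsilon$ in (i) and $\delta:=B\sigma$ in (ii) and (iii), so that $\delta\le\frac12$.

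Let $\psi(z):=z_n\|z\|$, and let $e_n$ be the last unit vector. With $\hat z:=z/\|z\|$ we have $\nabla\psi(z)=\|z\|(e_n+\hat z_n\hat z)$, and $\nabla\psi(0)=0$. Away from $0$, the Hessian $e_n\hat z^\top+\hat ze_n^\top+\hat z_n(\mathrm{Id}-\hat z\hat z^\top)$ has norm at most $3$, so $\nabla\psi$ is $3$-Lipschitz. From $\hat z_n\,\hat z^\top d\ge(d_n-\|d\|)/2$ we obtain
$$\nabla\psi(z)^\top d\ge\|z\|/2\qquad\text{if }d_n=1,\ \|d\|\le2.\tag{11}$$

Let $\Gamma:=\{c\in\delta\mathbb Z^n\mid\|c\|\le\frac1{100}\}$, and let $\Omega$ be a maximal $\sqrt\delta$-separated subset of the unit sphere of $\mathbb R^{n-1}$. Up to constant factors, $|\Gamma|$ equals $\delta^{-n}$ and $|\Omega|$ equals $\delta^{-(n-2)/2}$. We call $\tau=(c,\omega)\in\Gamma\times\Omega$ a *type*. For large $B$ there are at most $\varepsilon^{-(3n-2)/2}\le\sqrt m$ types. For $\tau'=(c',\omega')$ put
$$D(\tau,\tau'):=\|c-c'\|+\|\omega-\omega'\|^2.$$
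Distinct types satisfy $D\ge\delta$, and a volume comparison gives
$$|\{\tau'\mid D(\tau,\tau')\le l\delta\}|\le Cl^{2n}\qquad(l\ge1).\tag{12}$$
Finally, let $a_\omega:=\frac12\big(-\omega,\frac1{12}(1-\frac\delta4)\big)\in\mathbb R^n$. All functions defined below are normalized.

(i) Distribute the $m$ indices among the types so that each type has $\kappa$ or $\kappa+1$ of them, where $\kappa\ge\lfloor\sqrt m\rfloor$. Indices of type $\tau=(c,\omega)$ receive the $\frac14$-strongly convex objective
$$f_\tau(x):=\tfrac14\|x\|^2+\tfrac1{12}\psi(x-c)+a_\omega^\top x.$$
For $\zeta\sim N(0,\sigma^2)$, define $u$ by $\mathbb P(\zeta>u)=1/\kappa$. For large $m$ we have $\frac12\sigma\sqrt{\ln m}\le u\le\sigma\sqrt{2\ln m}\le\sqrt2\,\gamma$. Comparing densities gives
$$\mathbb P(\zeta\ge u+t)\le\kappa^{-1}e^{-ut/\sigma^2}\le\kappa^{-1}e^{-t/(2\varepsilon)}\qquad(t\ge0).\tag{13}$$

Fix $\tau=(c,\omega)$ and consider $d=(\beta\omega,1)$. The number
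$$\nabla f_\tau(c)^\top d=\tfrac12c^\top d+\tfrac1{24}(1-\tfrac\delta4)-\tfrac\beta2$$
exceeds $\frac1{100}$ for $\beta=\frac1{24}$ and is negative for $\beta=\frac16$. For small $\gamma$ we can thus choose $\beta$ in between with $\nabla f_\tau(c)^\top d=u\|d\|$. By (11), every type $\tau'$ satisfies
$$\nabla f_{\tau'}(c)^\top d-u\|d\|=\tfrac1{12}\nabla\psi(c-c')^\top d+\tfrac\beta4\|\omega-\omega'\|^2\ge D(\tau,\tau')/96.$$

With probability at least $1-(1-1/\kappa)^\kappa\ge\frac12$, some index $i$ of type $\tau$ has $\nabla F_i(c)^\top d<0$. By (12) and (13), the probability that $\nabla F_j(c)^\top d\le0$ for some index $j$ of another type is at most
$$2\sum_{\tau'\ne\tau}e^{-D(\tau,\tau')/(384\varepsilon)}\le C\sum_{l\ge1}(l+1)^{2n}e^{-lB/384}\le\tfrac14$$
for large $B$. Hence, with probability at least $\frac14$, the point $y=c+td$ with small $t>0$ is strictly worse than $c$ in all objectives of other types, although $F(c)\not\le F(y)$. Either kind of order-redundancy then forces $I$ to contain an index of type $\tau$. Thus $\mathbb E|I|\ge|\Gamma||\Omega|/4$.

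(ii) For each type $\tau=(c,\omega)$ we use the single objective $f_\tau(x):=\frac1{12}\psi(x-c)+a_\omega^\top x$. We add the $2n$ *separating* objectives
$$\tfrac\delta{20}\big(\pm\chi(x_l)+x_n-\chi(x_n)\big),\quad l\in[n],\qquad\text{where }\chi(t):=t-\tfrac\delta{2\pi}\sin\tfrac{2\pi t}\delta.$$
At $c\in\Gamma$ they have the values $\pm\frac\delta{20}c_l$ and the gradient $\frac\delta{20}e_n$. All remaining indices receive the *filling* objective $\frac14\|x\|^2+\frac12x_n$.

Put $d_\omega:=(\omega/12,1)$, so that $a_{\omega'}^\top d_\omega=\frac1{48}\|\omega-\omega'\|^2-\frac\delta{96}$. Fix $\tau=(c,\omega)$, and write $b_j:=\nabla f_j(c)^\top d_\omega$. By (11),
$$b_\tau=-\delta/96,\qquad b_{\tau'}\ge D(\tau,\tau')/96\quad(\tau'\ne\tau).\tag{14}$$
Moreover, $b_j=\delta/20$ for separating and $b_j\ge\frac14$ for filling objectives. The event
$$\|\xi_j\|\le\frac{\max\{\delta,|b_j|\}}{2000\,n}\quad\text{for all }j\in[m]\tag{15}$$
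has probability at least $\frac12$. Indeed, for small $\gamma$ the conditions on the filling objectives hold on $\mathcal G$, and $\mathbb P(\mathcal G^c)\le\frac14$. By (12) and (14), the other conditions fail with total probability at most $C\sum_{l\ge1}(l+1)^{2n}e^{-l^2B^2/C}\le\frac14$.

On the event (15), we have
$$\nabla F_\tau(c)^\top d_\omega\le-\tfrac\delta{200},\qquad\nabla F_\tau(c)^\top d_{\omega'}\ge\tfrac\delta{200}\ \ (\omega'\ne\omega),\qquad\nabla F_j(c)^\top d_\omega\ge\tfrac\delta{200}\ \ (j\ne\tau).$$
In addition, for each $c'\in\Gamma\setminus\{c\}$, some perturbed separating objective is larger at $c'$ than at $c$ by at least $\delta^2/40$.

Let $X:=\Gamma\cup\{c'+td_{\omega'}\mid c'\in\Gamma,\ \omega'\in\Omega\}$, where $t>0$ is small in terms of $\delta$ only, and let $y:=c+td_\omega$. By these estimates and the Lipschitz continuity of the gradients, every other point of $X$ is strictly worse than $y$ in $F_\tau$ or in a separating objective. So $y$ is efficient, and it is properly efficient because $X$ is finite. On the other hand, $c$ is strictly better than $y$ in every objective except $F_\tau$. Each of the three kinds of redundancy therefore forces $\tau\in I$. Thus $\mathbb E|I|\ge|\Gamma||\Omega|/2$.

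(iii) We now use only the centres $c\in\Gamma$ with $c_n=0$, of which there are at least $\delta^{1-n}/C$. With $\phi(z):=\frac14\|z\|^2+\frac1{12}\psi(z)$, take the objectives
$$f_c(x):=\phi(x-c),\qquad f_{(c,\omega)}(x):=\phi(x-c)+a_\omega^\top x,$$
and complete them by filling objectives. All of them are $\frac14$-strongly convex.

Fix $\tau=(c,\omega)$, and define $b_j$ as before. For $z_n=0$ we have $\nabla\phi(z)^\top d_\omega\ge-\frac1{24}\|z\|+\frac1{12}\|z\|=\frac1{24}\|z\|$. Hence (14) remains valid, $b_{c'}\ge\|c-c'\|/24$, and $b_c=0$. As before, the event (15) has probability at least $\frac12$. Assume that it occurs.

The minimizer $x^0$ of $F_c$ satisfies $\|x^0-c\|\le4\|\xi_c\|$. For each index $j\ne c$ we have $|b_j|\ge\delta/96$, so both $\|\xi_j\|$ and $\|\xi_c\|$ are at most $|b_j|/40$. This gives
$$|\nabla F_j(x^0)^\top d_\omega-b_j|\le2\big(\|\xi_j\|+4\|\xi_c\|\big)\le|b_j|/4.$$
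Thus $\nabla F_\tau(x^0)^\top d_\omega<0$, and $\nabla F_j(x^0)^\top d_\omega>0$ for $j\notin\{c,\tau\}$. For small $s>0$ these inequalities persist at the minimizer $x^s$ of $F_c+sF_\tau$, which is efficient. There we also have
$$\nabla F_c(x^s)^\top d_\omega=-s\nabla F_\tau(x^s)^\top d_\omega>0.$$
So $-d_\omega$ is a descent direction at $x^s$ for all objectives except $F_\tau$, and $F_\tau$ is essential. Consequently $\mathbb E|I^*|\ge\delta^{1-n}|\Omega|/C$, which proves (iii). □

The instance in part (i) also satisfies the assumptions of Theorem 5.5. For $n\ge3$, preserving its dominance order requires on average a factor of at least $1/(C\varepsilon)$ more objectives than preserving its solutions on $\mathbb R^n$. In particular, the selection in the proof of Theorem 5.5 gives a sufficient condition for all three kinds of redundancy that does not imply order-redundancy.

## 7 Conclusion and outlook

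For smooth problems with few variables and many objectives, a small random perturbation makes redundancy the rule. The expected number of objectives that must be kept is bounded in terms of the dimension and the noise level, and depends on $m$ only through $\ln m$. For $n\ge3$, small noise, and large $m$, we determined its worst-case order when the dominance relation is to be preserved. For unconstrained strongly convex problems the optimal exponent is smaller by one, and the essential objectives almost surely form the unique smallest set with the same solutions.

Some questions remain open. The bounds in Theorem 5.5 and Theorem 6.1 (iii) differ by a power of $\ln m$, and for $n=2$ we do not know whether the factors $\ln(2/\varepsilon)$ are needed. Our constants grow quickly with $n$, so a selection rule that adapts to the instance would be needed for computations. It would also be interesting to know for which constrained convex problems Theorem 5.3 remains true.
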